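# Limits of Local Observations for Online Influence Maximization in Fluctuating Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Olkhovskaya, Neu and Lugosi showed that, in a fixed Chung–Lu model, a learner who sees only the degree of the seeded node can maximize influence with regret $\widetilde O(\sqrt T)$. We determine how much of this survives when the weights of the model are redrawn in every round from an unknown distribution. The weights may be confined to an arbitrarily short interval, and within each round they still order the nodes by influence. Nevertheless, degree feedback forces linear regret. If the learner sees the unlabelled neighborhood of radius $r\ge2$, the minimax regret is $T^{1-\Theta(r/\log\log T)}$ in the subcritical regime and $nT\exp(-\Theta((r+\log T)/\log\log T))$ in the supercritical regime, until the saving becomes a power of $T$. The radius needed to recover the rate $\widetilde O(\sqrt T)$ is $\Theta(\log T)$ and $\Theta(\log T\log\log T)$, respectively.

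## 1 Introduction

Learning where to seed a piece of information in an unknown network has been studied under many diffusion and feedback models; see [1–5] and their references. Because entire cascades are hard to track, it matters how little of a cascade the learner needs to see. Olkhovskaya, Neu and Lugosi [1] consider independent sparse random graphs $G_1,\dots,G_T$ and a learner who earns the size of the component of its chosen node. For Chung–Lu models and certain stochastic block models, they show that observing the degree of that node is enough for regret $\widetilde O(\sqrt T)$. They ask how far the link between local and global influence extends, and suggest that slightly larger neighborhoods should handle more general models.

Here we study a mild generalization. The graphs remain independent and identically distributed, and each comes from a Chung–Lu model, but the weights are drawn afresh in each round. One may think of each round as having a hidden topic that determines how active each user is, as in [6].

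A small example shows the difficulty. Suppose that the expected degree of all ordinary nodes is $a$ or $b$, according to a fair coin, where $a<b<1$. One exceptional node has expected degree $b$ when the others have $a$, and conversely. All nodes have the same limiting degree distribution. But the exceptional node is active when information travels poorly, so it is less influential. The learner must therefore estimate how a node's activity correlates with a global quantity, from one local sample per round. How large a neighborhood does this take?

We answer this question up to constant factors. The table gives the radius that is necessary and sufficient for each level of regret, with the regret divided by the number of nodes in the supercritical case. With fixed weights, radius one suffices for every entry [1].

| Regret | Subcritical | Supercritical |
|---|---|---|
| $o(T)$ | $2$ | $2$ |
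| $T^{1-\Omega(1)}$ | $\Theta(\log\log T)$ | $\Theta(\log T\log\log T)$ |
| $\widetilde O(\sqrt T)$ | $\Theta(\log T)$ | $\Theta(\log T\log\log T)$ |

In particular, no fixed radius gives regret $T^{1-\varepsilon}$. We prove that this also holds for two known communities whose internal densities fluctuate.

The closest earlier work is the sequel [2] to [1]. It obtains $\widetilde O(\sqrt T)$ regret for general fixed kernels from censored component sizes, with a censoring level of order $\log T$ in the subcritical case. We reuse that statistic for one of our upper bounds, and our lower bound shows that its logarithmic order is optimal under fluctuating weights. Changing networks are studied by Bao et al. [7] and by Khim, Jog and Loh [8]. The latter prove lower bounds of order $\sqrt T$ for a learner who sees the whole cascade. Our lower bounds are much larger because the reward is hidden.

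Several of our tools are borrowed. Relating regret to the estimability of reward differences is standard in partial monitoring [9]. The duality between two-point lower bounds and linear estimators is taken from Polyanskiy and Wu [10], who build on Donoho and Liu [11]. Complex analysis is used to bound such problems in [10, 12]. Moment matching for Poisson mixtures against the function $1/u$ appears in the work of Wu and Yang [13] on unseen species. The main new step is an analytic continuation from Chung–Lu trees to a fictitious branching process with bounded offspring, together with a matching construction that packs long paths into shallow trees.

Section 2 defines the problem, and Section 3 states what can and cannot be estimated locally. Section 4 gives the algorithm and the regret bounds, which are derived in Section 5 and discussed in Section 6.

## 2 Preliminaries

Let $V=\{1,\dots,n\}$ and fix a radius $r\ge1$. The *view* of a node is the rooted graph formed by all edges with an endpoint at distance less than $r$ from it, up to isomorphism. For $r=1$, this is its degree. In each round $t=1,\dots,T$:

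1. the learner selects $A_t\in V$;
2. a graph $G_t$ is drawn from a fixed unknown distribution, independently of the past;
3. the learner is shown the view of $A_t$ in $G_t$;
4. the learner gains, without observing it, the size of the component of $A_t$.

Let $c_i$ be the expected size of the component of $i$. For a fixed $\alpha\in(0,1)$, let $c^*_\alpha$ be the $(\lfloor\alpha n\rfloor+1)$-th largest of these numbers. As in [1], performance is measured by the quantile regret
$$R_T^\alpha=\mathbb E\sum_{t=1}^T(c_\alpha^*-c_{A_t}).$$

### 2.1 Mixed Chung–Lu models

Fix $I=[a,b]$ with $0<a<b$. Given weights $\mu\in I^n$, the Chung–Lu graph contains each edge $ij$ independently with probability $\mu_i\mu_j/\sum_k\mu_k$. This is the model $G(n,w)$ of [1], parametrized so that node $i$ has expected degree $\mu_i+O(1/n)$. In a *mixed* model, each round first draws $\mu$ from an unknown distribution on $I^n$.

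We consider the *subcritical* case $b<1$ and the *supercritical* case $a>1$. In the supercritical case, all influences and regrets are divided by $n$. We write $\mathcal R(T,r)$ for the infimum over learners of the supremum of $R^\alpha_T$ over mixed models.

The positive constants $c,C$ depend only on fixed model parameters such as $a,b,\alpha$, and may change from line to line. All regret bounds are asserted for sufficiently large $T$, uniformly in $r$ unless $r$ is said to be fixed, and for $n\ge n_0(T,r)$. We abbreviate $\ell=\log\log T$.

### 2.2 Mixed stochastic block models

Take two known communities of size $n/2$, and fix $k,\bar\gamma>0$ with $2k+\bar\gamma<1$. Each round draws $(\gamma_1,\gamma_2)$ from an unknown distribution on $[0,\bar\gamma]^2$. Edges between the communities have probability $2k/n$, and edges inside community $m$ have probability $2(k+\gamma_m)/n$. Every realized model is subcritical and satisfies Assumptions 1 and 2 of [1].

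## 3 From local observations to global influence

Let $\varphi(u)$ be the Poisson sequence $\varphi_d(u)=e^{-u}u^d/d!$, $d\ge0$. For a probability measure $\nu$ on $I$, put
$$Q_\nu=\int\varphi(u)\,\nu(du),\qquad \lambda(\nu)=\int u\,\nu(du),\qquad Z(\nu)=\int\frac{\nu(du)}u .$$
Consider the branching process whose root has offspring law $\varphi(u)$ and whose other individuals have offspring law $Q_\nu$. Let $P_{u,\nu}$ be the law of its generations $0,\dots,r$, as an ordered tree. In the supercritical case it survives with probability $\rho(u,\nu)=1-e^{-\theta u}$, where $\theta=\theta(\nu)$ is the positive solution of $1-\theta=\int e^{-\theta u}\nu(du)$. Define
$$F(u,\nu)=\begin{cases}1+\dfrac u{1-\lambda(\nu)},&b<1,\\[2mm] \rho(u,\nu)\,\sigma(\nu),&a>1,\end{cases}\qquad \sigma(\nu)=\frac1{Z(\nu)}\int\frac{\rho(u,\nu)}u\,\nu(du).$$

**Lemma 1.** *Let $\nu_\mu=\sum_j\mu_j\delta_{\mu_j}/\sum_j\mu_j$. As $n\to\infty$, uniformly in $\mu$ and $i$, the influence of node $i$ given $\mu$ is $F(\mu_i,\nu_\mu)+o(1)$. The law of its view, with children ordered at random, is within $o(1)$ of $P_{\mu_i,\nu_\mu}$ in total variation.*

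Since $F$ increases in $u$, local and global influence agree within each round. Comparing nodes across rounds requires an estimate of $F$ itself.

A *statistic* is a real function $g$ on finite ordered trees of height at most $r$. Write $\langle g,W\rangle=\sum_\tau g(\tau)W(\tau)$. Let $P_*=P_{b,\delta_b}$, and let $\|g\|$ be the norm in $L^2(P_*)$.

Only differences between nodes matter for the lower bounds. Fix a nondegenerate closed interval $I_0\subseteq I$. Call $\nu$ *admissible* if it dominates $1/(2(b-a))$ times Lebesgue measure on $I_0$. A *contrast* is a measurable $h:I_0\to[-1,1]$ with $\int h=0$. Set
$$P_{h,\nu}=\int h(u)P_{u,\nu}\,du,\qquad F(h,\nu)=\int h(u)F(u,\nu)\,du,$$
$$\operatorname{bias}(g)=\sup_{h,\nu}\,\bigl|F(h,\nu)-\langle g,P_{h,\nu}\rangle\bigr|,$$
where the supremum is over contrasts and admissible measures.

**Proposition 1.** *Let $b<1$, and let $b-a$ be sufficiently small in terms of $b$. There are a choice of $I_0$ and constants $A\ge2$, $\kappa\in(0,1)$ with the following property. Suppose that $r\ge2$, $0<\delta\le1\le B$, and some statistic has $\|g\|\le B$ and $\operatorname{bias}(g)\le\delta$. Then*

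*(a) $1\le A^K(\delta+Bm^{-K/2})$ for all integers $m\ge A$ and $K\ge m^r$;*

*(b) $A^{-r}\le B\delta^\kappa$.*

**Proposition 2.** *Let $a>1$ and $I_0=I$. For every integer $K\ge C$, there are admissible $\nu_+,\nu_-$ and a contrast $h$ such that*
$$F(h,\nu_+)-F(h,\nu_-)\ge c^K,\qquad \|P_{h,\nu_+}-P_{h,\nu_-}\|_1\le(r-1)\,b^r(C/K)^K .$$

For the converse, let $\operatorname{err}(g)=\sup|F(u,\nu)-\langle g,P_{u,\nu}\rangle|$ and $m_2(g)=\sup\langle g^2,P_{u,\nu}\rangle$. These suprema are over all $u\in I$ and all probability measures $\nu$ on $I$.

**Proposition 3.** *The following statistics exist.*

*(a) If $b<1$ and $r\ge2$, or if $a>1$ and $r=2$: for each $K\ge3$, one with $\operatorname{err}(g)\le Ce^{-cK}$ and $m_2(g)\le\exp\bigl(CK(1+\frac{\log K}r)\bigr)$.*

*(b) If $b<1$: for each $K\le r$, one with values in $[0,K]$ and $\operatorname{err}(g)\le Ce^{-cK}$.*

*(c) If $a>1$ and $r\ge C$: one with values in $[0,1]$ and $\operatorname{err}(g)\le Ce^{-cr/\log r}$.*

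Lemma 1 is proved in Appendix A, and the propositions in Appendices B, C and D.

## 4 Algorithm and main results

The upper bounds combine the subsampling step of [1] with the bandit algorithm Exp3 [15].

> **Algorithm 1.** *Parameter:* a bounded statistic $g$.
>
> 1. Sample a uniform set $V_0\subseteq V$ of size $\lceil\log T/\log(1/(1-\alpha))\rceil$.
> 2. Run Exp3 on $V_0$. In each round, give it the value of $g$ on the randomly ordered view as its reward, or $0$ if the view is not a tree.

**Theorem 1 (Subcritical regime).** *Let $0<a<b<1$.*

1. *$\mathcal R(T,1)\ge cT$.*
2. *For $2\le r\le\log\log T$,*
$$T^{1-Cr/\log\log T}\le\mathcal R(T,r)\le T^{1-cr/\log\log T}.$$
3. *If $r\le c\log T$, then $\mathcal R(T,r)\ge T^{1/2+c}$. If $r\ge C\log T$, then $\mathcal R(T,r)\le\sqrt T\log^2T$.*

**Theorem 2 (Supercritical regime).** *Let $1<a<b$.*

1. *$\mathcal R(T,1)\ge cT$.*
2. *For $2\le r\le\log T\log\log T$,*
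$$T\exp\Bigl(-C\,\frac{r+\log T}{\log\log T}\Bigr)\le\mathcal R(T,r)\le T\exp\Bigl(-c\,\frac{r+\log T}{\log\log T}\Bigr).$$
3. *If $r\ge C\log T\log\log T$, then $\mathcal R(T,r)\le\sqrt T\log T$.*

Two fluctuating parameters are already enough to defeat every fixed radius.

**Theorem 3 (Block models).** *In the model of Section 2.2 with $\alpha<1/2$, the minimax regret is $T^{1-o(1)}$ for every fixed $r$.*

## 5 Analysis

We first turn Propositions 1–3 into statements about regret, and then prove Theorems 1 and 2. Theorem 3 is proved in Appendix E.

**Lemma 2.** *Let $H$ be a random set of more than $\alpha n$ nodes with $\max_i\mathbb P(i\in H)\le\beta+o(1)$. Suppose that each value of $H$ determines a model in which the nodes of $H$ share one influence and one law of the view, as do the remaining nodes. Suppose these converge, uniformly in $H$, to $(f_1,P_1)$ and $(f_0,P_0)$ respectively, with $f_1>f_0$. Then every learner has, for some $H$,*
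$$R_T^\alpha\ge T(f_1-f_0)(1-\beta-\vartheta)-o(1),\qquad \vartheta=\min\Bigl\{\tfrac T2\|P_1-P_0\|_1,\ \sqrt{\tfrac T2\chi^2(P_1\|P_0)}\Bigr\}.$$

*Proof.* Replacing the laws of the views by their limits changes the law of the play by $o(1)$. Compare the resulting play with the one in which every view is drawn from $P_0$. Their total variation distance is at most $\vartheta$. The first bound follows by coupling, and the second from the chain rule, Pinsker's inequality and $\mathrm{KL}\le\chi^2$.

In the comparison play, the actions are independent of $H$. Hence $\mathbb P(A_t\in H)\le\beta+\vartheta+o(1)$ in the true play. Finally, for large $n$, $c_\alpha^*$ is the influence of the nodes of $H$. ∎

Let $\|W\|_*^2=\sum_\tau|W(\tau)|^2/P_*(\tau)$. Let $\mathcal K$ be the convex hull of the pairs $(P_{h,\nu},F(h,\nu))$ over contrasts $h$ and admissible $\nu$. This set is symmetric about the origin.

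**Theorem 4 (From estimation to regret).**

*(a) Let $(W,\Delta)\in\mathcal K$ with $\Delta>0$. If $\|W\|_1\le1/T$ or $\|W\|_*\le1/\sqrt T$, then $\mathcal R(T,r)\ge c\Delta T$.*

*(b) If every statistic with $\|g\|\le B$ has $\operatorname{bias}(g)>\delta$, then $\mathcal R(T,r)\ge c\min\{\delta T,B\sqrt T\}$.*

*(c) If $|g|\le B$ and $B\ge1$, then Algorithm 1 has regret at most $2T\operatorname{err}(g)+CB\sqrt{T\ell\log T}$.*

*Proof.* (a) Write $(W,\Delta)=\sum_\omega p_\omega(P_{h_\omega,\nu_\omega},F(h_\omega,\nu_\omega))$ as a convex combination. Define the probability measures
$$\pi_\omega(du)=\frac{\nu_\omega(du)}{uZ(\nu_\omega)}\ge\frac ab\,\nu_\omega(du),$$
and let $\varepsilon=\min\{1-\alpha,\ a/(2b(b-a))\}$. Choose $H$ uniformly among the sets of size $\lfloor\alpha n\rfloor+1$.

In each round, with probability $1/2$, give every node weight $b$. Otherwise draw $\omega\sim p$ and draw the weights independently, from
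$$\pi_\omega+(1-\alpha)\varepsilon h_\omega\,du\ \text{ on }H,\qquad \pi_\omega-\alpha\varepsilon h_\omega\,du\ \text{ off }H.$$
These are probability measures by admissibility. The empirical distribution of the weights converges to $\pi_\omega$, so $\nu_\mu\to\nu_\omega$. By Lemma 1,
$$f_1-f_0=\varepsilon\Delta/2,\qquad P_1-P_0=\varepsilon W/2,\qquad P_0\ge P_*/2 .$$
Either hypothesis on $W$ gives $\vartheta\le\varepsilon/2\le(1-\alpha)/2$. Apply Lemma 2 with $\beta=\alpha$.

(b) Every $W$ occurring in $\mathcal K$ has $\|W\|_*<\infty$, by (2) and (3) in Appendix B. So $\Delta-\langle g,W\rangle$ is affine in $(W,\Delta)$, and affine and weakly continuous in $g$ on the weakly compact ball $\|g\|\le B$. The minimax theorem [17] gives
$$\sup_{\mathcal K}\bigl(\Delta-B\|W\|_*\bigr)=\min_{\|g\|\le B}\operatorname{bias}(g)>\delta .$$
Take a pair with $\Delta>\delta+B\|W\|_*$, multiply it by $\min\{1,1/(\sqrt T\|W\|_*)\}$, and apply (a).

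(c) With $k$ arms and rewards in $[-B,B]$, Exp3 has expected regret at most $2B\sqrt{2Tk\log k}$ against each fixed arm [16, Theorem 3.1]. By Lemma 1, the mean reward fed to Exp3 at any node is within $\operatorname{err}(g)+o(1)$ of that node's influence. The set $V_0$ misses all nodes of influence at least $c^*_\alpha$ with probability at most $1/T$, and this event contributes at most $C$. ∎

**Proof of Theorem 1.** Increasing $a$ shrinks the class of models. For the lower bounds we may therefore assume that Proposition 1 applies.

*Degree feedback.* Fix admissible $\nu_\pm$ with $\lambda(\nu_+)>\lambda(\nu_-)$, and a contrast with $\int uh(u)\,du>0$. Average the elements of $\mathcal K$ given by $(h,\nu_+)$ and $(-h,\nu_-)$. For $r=1$, the result has $W=0$ and $\Delta\ge c$. Theorem 4(a) proves part 1.

*Lower bound in part 3.* Take $\delta=T^{-1/4}$ and $B=T^{\kappa/8}$. The conclusion of Proposition 1(b) becomes $A^{-r}\le T^{-\kappa/8}$, which is false for $r\le c\log T$. So no such statistic exists, and Theorem 4(b) gives $\mathcal R(T,r)\ge cT^{1/2+\kappa/8}$.

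*Lower bound in part 2.* Suppose first that $r\le\kappa_1\ell$ for a small constant $\kappa_1$. Put
$$m=\lceil(\log T)^{1/(4r)}\rceil,\qquad K=\lceil16r\log T/\ell\rceil,\qquad B=\sqrt T,\qquad \delta=A^{-K}/2 .$$
Then $m\ge A^4$ and $m^r\le\sqrt{\log T}\le K$. Moreover, $A^Km^{-K/2}\le m^{-K/4}\le1/T$. The conclusion of Proposition 1(a) would give $1\le\frac12+T^{-1/2}$, which is false. Theorem 4(b) yields $\mathcal R(T,r)\ge cA^{-K}T\ge T^{1-Cr/\ell}$. For $\kappa_1\ell<r\le\ell$, the bound follows from part 3 after enlarging $C$.

*Upper bounds.* For $2\le r\le\ell$, apply Proposition 3(a) with $K=\lfloor\kappa_2r\log T/\ell\rfloor$, and let $\delta=Ce^{-cK}$ be its error bound. Truncating $g$ at $\pm B$, where $B=\max\{1,m_2(g)/\delta\}$, adds at most $\delta$ to the error. Since $\log B\le CK\ell/r$, a small enough $\kappa_2$ gives $B\le T^{1/8}$. Theorem 4(c) bounds the regret by $CTe^{-cK}+T^{3/4}\le T^{1-cr/\ell}$.

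For $r\ge C\log T$, use Proposition 3(b) with $K$ of order $\log T$, chosen so that the error is at most $1/T$. ∎

**Proof of Theorem 2.** Average the elements of $\mathcal K$ given by $(h,\nu_+)$ and $(-h,\nu_-)$ in Proposition 2. For $r=1$ and constant $K$, we get $W=0$, which proves part 1. For $r\ge2$, take $K=\lceil C'(r+\log T)/\ell\rceil$. Then $\log(K/C)\ge\ell/2$, so $\|W\|_1\le1/T$ when the constant $C'$ is large. Theorem 4(a) gives the lower bound in part 2.

For $r\le\log T$, use only the view of radius 2. The preceding proof gives regret at most $T^{1-c/\ell}$, as required. For $\log T\le r\le C\ell\log T$, we have $\log r\le2\ell$. Proposition 3(c) and Theorem 4(c) then give regret at most $CTe^{-cr/\ell}+C\sqrt{T\ell\log T}$. Since $\mathcal R(T,r)$ is nonincreasing in $r$, this completes parts 2 and 3. ∎

## 6 Discussion

**Two different obstacles.** In the subcritical regime, the learner needs high powers of $\lambda(\nu)$ from a single tree. A shallow tree supplies many independent offspring counts only if it contains nodes of unusually large degree. In the supercritical regime, samples are plentiful, but the size of the giant component depends on the fraction of isolated nodes, which never appear as anyone's neighbor. Polynomial savings then require views of expected size $T^{\Omega(\log\log T)}$. In both regimes, observing the reward alone would give regret $\widetilde O(\sqrt T)$.

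**Tightness of the bounds.** The radii in the table are determined up to constant factors, as are the exponents of the savings in part 2 of Theorems 1 and 2. We have not determined these constants. For subcritical radii between $\log\log T$ and $c\log T$, we show that the exponent of $T$ is bounded away from both $1/2$ and $1$, but we do not compute it.

**The assumptions.** The lower bounds use only i.i.d. graphs. The proof of the upper bounds also applies to any fixed sequence of weight vectors, with $c_i$ the average influence over the rounds. Thus an oblivious adversary does not change the rates. Our views carry no node identities, like the degrees of [1] and the censored sizes of [2]. We leave open whether identities help.

## A Branching processes and analytic tools

**Proof of Lemma 1.** Both $F$ and $P_{u,\nu}$ are continuous on the compact space of pairs $(u,\nu)$. It therefore suffices to treat sequences with $\mu_i\to u$ and $\nu_\mu\to\nu$.

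Explore the graph breadth-first from $i$. A node of weight $v$ is joined to each unexplored node $j$ independently, with probability $v\mu_j/\sum_k\mu_k=O(1/n)$. While boundedly many nodes have been explored, the weights of its new neighbors converge to a Poisson process of intensity $v\nu$, and a cycle appears with probability $o(1)$. Thus the probability of each finite tree converges, which implies convergence in total variation.

If $b<1$, counting paths bounds the expected component size by $1+\mu_i/(1-\lambda(\nu_\mu))$. Fatou's lemma gives the matching lower limit.

If $a>1$, delete $i$ and apply [14, Theorems 3.1, 3.6 and 9.10]. These state that the largest remaining component $\mathcal C$ satisfies, in probability,
$$\frac1n\sum_{j\in\mathcal C}\delta_{\mu_j}\to\rho(v,\nu)\frac{\nu(dv)}{vZ(\nu)},$$
and that the second largest has size $o_P(n)$. So $\mathcal C$ contains a fraction $\sigma(\nu)+o_P(1)$ of the nodes and a fraction $\theta+o_P(1)$ of the weight. Node $i$ attaches to it with probability tending to $1-e^{-\theta u}$. Otherwise its component has size $o_P(n)$, since its degree is tight. ∎

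**Legendre polynomials.** Let $U$ be the uniform probability measure on an interval $J=[p,q]$, with orthonormal polynomials $L_0=1,L_1,\dots$. We use three standard facts. On $J$, $|L_j|\le\sqrt{2j+1}$. The absolute values of the coefficients of $L_j$ sum to at most $C^j$. By Rodrigues' formula,
$$\int fL_K\,dU=\frac{\sqrt{2K+1}}{K!\,(q-p)^K}\int(u-p)^K(q-u)^Kf^{(K)}(u)\,U(du).\tag{1}$$

**Lemma 3.** *Let $J\subset[0,1]$ be a nondegenerate closed interval inside a bounded domain $\Omega\subset\mathbb C$. Let $f$ be analytic, with $|f|\le M$ on $\Omega$ and $|f|\le\delta$ on $J$.*

*(a) If $\Omega=\{|z|<R\}$ with $R\ge2$, then $|f(z)|\le C^K(\delta+MR^{-K})$ for $|z|\le1$ and all integers $K\ge1$. Here $C$ depends only on $J$.*

*(b) On each compact $S\subset\Omega$, $|f|\le M(\delta/M)^c$, where $c\in(0,1)$ depends only on $J,S,\Omega$.*

*Proof.* The Taylor polynomial $p$ of degree less than $K$ is within $2MR^{-K}$ of $f$ on the unit disc. Lagrange interpolation at $K$ equally spaced points of $J$ gives $\max_{|z|\le1}|p|\le C^K\max_J|p|$. This proves (a). Part (b) is the two-constants theorem [18, Section 4.3]. ∎

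## B The proof of Proposition 1

An accurate statistic remains accurate under analytic continuation of the model. We continue to a model in which the root has at most one child and every other node has fewer than $m$. There the expectation of the statistic is a polynomial of low degree, which cannot approximate $1/(1-\lambda)$ well.

**Step 1: complex offspring laws.** For complex sequences $q_0,q$, define
$$W[q_0,q](\tau)=q_0(d_{\rm root})\prod_{v:\,1\le\operatorname{depth}(v)<r}q(d_v),$$
where $d_v$ is the number of children of $v$. Thus $P_{u,\nu}=W[\varphi(u),Q_\nu]$. Put $\|q\|_y^2=\sum_d|q(d)|^2y^d/\varphi_d(b)$. Summing one generation at a time gives
$$\|W[q_0,q]\|_*^2=\|q_0\|^2_{y_{r-1}},\qquad y_0=1,\quad y_{k+1}=\|q\|_{y_k}^2 .\tag{2}$$
For complex $u$,
$$\|\varphi(u)\|_y^2=\exp\bigl(b-2\operatorname{Re}u+y|u|^2/b\bigr).\tag{3}$$

For each $u\in[0,b]$, some $y\ge1$ satisfies $\|\varphi(u)\|_y^2<y$. For $u=0$, take $y=3$. Otherwise take $y=b/u^2$. The inequality then reads $(ue^{1-u})^2<be^{1-b}$, which holds because $ue^{1-u}\le be^{1-b}<1$.

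By compactness, there are $\eta>0$ and $Y<\infty$ such that each $u'\in[0,b]$ has a $y\in[1,Y]$ with $\|\varphi(u)\|_y\le\sqrt y-\eta$ for all complex $u$ with $|u-u'|\le2\eta$. We may assume $(1+\eta)b<1$, and we require $b-a\le\eta$.

Let $\Omega$ be the open $\eta$-neighborhood of $[0,1]$ in $\mathbb C$, and write $Q_{s\nu}=\int\varphi(su)\nu(du)$. For real $s$, the measure $s\nu$ is the image of $\nu$ under $u\mapsto su$. If $s'\in[0,1]$, $|s-s'|<\eta$ and $u\in I$, then $|su-s'b|\le2\eta$. Hence, for every $s\in\Omega$ and every probability measure $\nu$ on $I$,
$$\|Q_{s\nu}\|_y\le\sqrt y-\eta\quad\text{for some }y\in[1,Y].\tag{4}$$

Call $q$ *stable* if $\|q\|_y^2\le y$ for some $y\in[1,Y]$. In that case all the $y_k$ in (2) are at most $y$, so
$$|\langle g,W[q_0,q]\rangle|\le B\|q_0\|_Y .\tag{5}$$
This bound does not depend on $r$. By Cauchy–Schwarz, the sum over $\tau$ converges uniformly over stable $q$ and bounded $\|q_0\|_Y$. It therefore preserves analytic dependence on a parameter.

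**Step 2: removing the branching at the root.** Let $\Gamma(q)=\langle g,W[\varphi'(0),q]\rangle$, where $\varphi'(0)=(-1,1,0,\dots)$. For stable $q$, we have $|\Gamma(q)|\le CB$. Define
$$E(\nu)=\frac1{1-\lambda(\nu)}-\Gamma(Q_\nu).$$

Let $J=[(a+b)/2,b]$. Choose $s_1<1$ so close to $1$ that $s_1J\subset I$ and $I_0=J\cap s_1J=[u_0,u_1]$ is nondegenerate. Fix an admissible $\nu$, and put
$$e(u)=F(u,\nu)-\langle g,W[\varphi(u),Q_\nu]\rangle,\qquad \Psi(v)=\int_{u_0}^ve-\frac{v-u_0}{u_1-u_0}\int_{u_0}^{u_1}e .$$
By (3)–(5), $\Psi$ is entire and $|\Psi(v)|\le CB\exp(C|v|^2)$. For $v\in I_0$, $\Psi(v)$ is the integral of $e$ against a contrast, so $|\Psi(v)|\le\delta$. Also, $\Psi''(0)=e'(0)=E(\nu)$.

Apply Lemma 3(a) with $R=\sqrt K$, or Lemma 3(b) on the disc of radius 2, followed by Cauchy's estimate. For every admissible $\nu$ and every $K\ge4$, we obtain
$$|E(\nu)|\le C^K(\delta+BK^{-K/2}),\qquad |E(\nu)|\le CB(\delta/B)^c .\tag{6}$$

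**Step 3: continuation to bounded offspring.** Let $U$ and $L_j$ refer to $J$. Fix an integer $m\ge2$; no constant below depends on $m$. For real $|x|\le1/8$, define a linear functional on entire functions by
$$\Lambda_x(f)=\sum_{k<m}\frac{f^{(k)}(0)}{k!}\int u^k(1+xL_1)\,dU .$$
Then $\Lambda_x(L_0)=1$, $\Lambda_x(L_1)=x$, and $\Lambda_x(L_j)=0$ for $2\le j<m$. Since $J\subset(0,1)$, we also have $|\Lambda_x(L_j)|\le C^j$ for all $j$. Set
$$\nu_{x,z}=\Bigl(1+xL_1+\sum_{j\ge m}z^j\Lambda_x(L_j)L_j\Bigr)U .$$
There is a constant $z_0\in(0,1)$ such that this density is at least $1/2$ for $z\in[0,z_0]$. For such $z$, $\nu_{x,z}$ is a probability measure, and $s\nu_{x,z}$ is admissible for all $s\in[s_1,1]$. The mean of $\nu_{x,z}$ is $\lambda_x=\lambda_0+\beta x$, where $\beta=\int uL_1\,dU>0$. It does not depend on $z$.

For real $s\in(0,1]$, extend $Q_{s\nu_{x,z}}$ to complex $z$ by
$$q_{s,x,z}=Q_{s\nu_{x,0}}+\sum_{j\ge m}z^j\Lambda_x(L_j)\int\varphi(su)L_j(u)\,U(du).\tag{7}$$
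By (3) and Cauchy's estimate at radius $\sqrt k$, the $k$-th Taylor coefficient of $\varphi$ has $\|\cdot\|_Y$-norm at most $(C/\sqrt k)^k$ for $k\ge1$. Since $L_j$ is orthogonal to polynomials of degree less than $j$,
$$\Bigl\|\int\varphi(su)L_j\,dU\Bigr\|_Y\le\sum_{k\ge j}(Cs/\sqrt k)^k\le(C's/\sqrt j)^j .\tag{8}$$
Consequently, for a constant $\kappa_0\in(0,1)$, the series in (7) has norm at most $\eta$ on the disc $|z|<\kappa_0\sqrt m/s$. By (4), $q_{s,x,z}$ is stable there. The function
$$f_{s,x}(z)=\frac1{1-s\lambda_x}-\Gamma(q_{s,x,z})$$
is thus analytic and bounded by $CB$ on this disc.

Suppose that the disc contains $z=1$. By (8) and the bound on the coefficients of $L_j$, the Legendre expansion of $u\mapsto\varphi_d(su)$ converges to this function locally uniformly on $\mathbb C$. Applying $\Lambda_x$ term by term gives
$$q_{s,x,1}(d)=\Lambda_x\bigl(\varphi_d(s\,\cdot)\bigr).$$
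This is affine in $x$. It vanishes for $d\ge m$, because $\varphi_d$ has a zero of order $d$ at the origin.

It follows that $\Gamma(q_{s,x,1})$ involves only trees whose root has at most one child and whose other nodes have at most $m-1$. So it is a polynomial in $x$ of degree at most
$$N(m,r)=\sum_{i=0}^{r-2}(m-1)^i.$$

Let $K>N(m,r)$. The $K$-th finite difference on the grid $x_i=-1/8+i/(4K)$, $0\le i\le K$, annihilates this polynomial. Applied to $1/(1-s\lambda_x)$, it gives
$$\frac{K!\,(s\beta/(4K))^K}{\prod_{i=0}^K(1-s\lambda_{x_i})}\ge\Bigl(\frac{s\beta}{4e}\Bigr)^K .$$
The coefficients of the finite difference have absolute sum $2^K$. Therefore
$$\max_{|x|\le1/8}|f_{s,x}(1)|\ge\Bigl(\frac{s\beta}{8e}\Bigr)^K .\tag{9}$$

**Step 4: conclusion.** For (a), take $s=1$, $m\ge4/\kappa_0^2$ and $K\ge m^r>N(m,r)$. On $[0,z_0]$, we have $f_{1,x}(z)=E(\nu_{x,z})$. The first bound in (6) and Lemma 3(a) with $R=\kappa_0\sqrt m$ give
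$$|f_{1,x}(1)|\le C^K(\delta+Bm^{-K/2}).$$
Together with (9), this proves (a).

For (b), take $m=2$ and $s_0=\kappa_0/2$. Fix $x$ and $z\in[0,z_0]$. By (4), the function
$$s\mapsto\frac1{1-s\lambda_x}-\Gamma(Q_{s\nu_{x,z}})$$
is analytic and bounded by $CB$ on $\Omega$. On $[s_1,1]$, it equals $E(s\nu_{x,z})$. The second bound in (6) and Lemma 3(b), evaluated at $s_0$, give $|f_{s_0,x}(z)|\le CB(\delta/B)^c$ for all $z\in[0,z_0]$.

Now $f_{s_0,x}$ is analytic and bounded by $CB$ on $|z|<2$. Another application of Lemma 3(b) gives $|f_{s_0,x}(1)|\le CB\delta^\kappa$ for a constant $\kappa\in(0,1)$. Since $N(2,r)=r-1$, we may use (9) with $K=r$, and (b) follows. ∎

## C The proof of Proposition 2

Let $U$ and $L_j$ refer to $I$. Set $\varepsilon_K=1/(2\sqrt{2K+1})$ and $\nu_\pm=(1\pm\varepsilon_KL_K)U$. Both measures are admissible, and their moments of order less than $K$ agree.

Call a quantity *negligible* if its norm is at most $(C/K)^K$. If $f$ is entire, with values in a Banach space, and $\|f(u)\|\le e^{2|u|}$, then Taylor expansion shows that $\int f\,d(\nu_+-\nu_-)$ is negligible.

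Applying this to $\varphi$ shows that $\|Q_{\nu_+}-Q_{\nu_-}\|_1$ is negligible. Couple the two trees one node at a time. The expected number of nodes in generations $1,\dots,r-1$ is at most $(r-1)b^r$. This proves the bound on $\|P_{h,\nu_+}-P_{h,\nu_-}\|_1$ for every contrast.

Next, $\theta(\nu)$ solves
$$\int\frac{1-e^{-\theta u}}\theta\,\nu(du)=1.$$
For $\theta\in(0,1]$, the derivative of the left side in $\theta$ is at most $-c$. Its values for $\nu_+$ and $\nu_-$ differ negligibly. So $\theta(\nu_+)-\theta(\nu_-)$ is negligible, and so is $\rho(u,\nu_+)-\rho(u,\nu_-)$. Since $(1-e^{-\theta u})/u$ is entire in $u$ and bounded by $e^{|u|}$, the two integrals $\int u^{-1}\rho(u,\nu_\pm)\,d\nu_\pm$ also differ negligibly.

The normalizing factors, however, differ by much more. By (1),
$$|Z(\nu_+)-Z(\nu_-)|=\int\frac{(u-a)^K(b-u)^K}{(b-a)^Ku^{K+1}}\,U(du)\ge c^K .$$

Take $h(u)=(2u-a-b)/(b-a)$. Because $\theta(\nu)\ge\theta(\delta_a)>0$, each of the three factors in
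$$F(h,\nu)=\int h(u)\rho(u,\nu)\,du\ \cdot\int\frac{\rho(u,\nu)}u\,\nu(du)\ \cdot\ \frac1{Z(\nu)}$$
lies in $[c,C]$. Hence $|F(h,\nu_+)-F(h,\nu_-)|\ge c^K-(C/K)^K$. For large $K$, the claim follows after decreasing $c$ and, if necessary, exchanging $\nu_+$ and $\nu_-$. ∎

## D The proof of Proposition 3

Let $M_k=\int u^k\nu(du)$. In this appendix, a *polynomial* is a linear combination of monomials $u^{k_0}M_{k_1}\cdots M_{k_l}$ with $k_1,\dots,k_l\ge1$. The *weight* of such a monomial is $k_0+\dots+k_l$. A polynomial has *complexity $O(K)$* if its weights are at most $CK$ and its coefficients have absolute sum at most $C^K$.

**Step 1: estimating monomials.** Write $(\xi)_k=\xi(\xi-1)\cdots(\xi-k+1)$. If $\xi\sim\varphi(u)$ and $k\ge1$, then
$$\mathbb E(\xi)_k=u^k,\qquad \mathbb E(\xi)_k^2=\sum_j\binom kj^2j!\,u^{2k-j}\le(Ck)^k .$$

Generate the branching process from independent offspring counts $\xi_v$ indexed by all possible positions $v$ in an ordered tree. For an ordered tree $\tau$ of height at most $r$, let $X_\tau=\prod_{v\in\tau}(\xi_v)_{d_v(\tau)}$. This is a function of the view: if a position of $\tau$ is absent from the process, the factor of one of its ancestors vanishes. If $\tau$ has $w$ edges and at most $m$ children per node, independence gives
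$$\mathbb EX_\tau=u^{d_{\rm root}(\tau)}\prod_{v\ne\rm root}M_{d_v(\tau)},\qquad \mathbb EX_\tau^2\le(Cm)^w .\tag{10}$$

We also need an approximation of the constant $1$ that is divisible by $u^N$. Let
$$v_N(u)=\mathbb P\bigl(\operatorname{Bin}(\lceil4b/a\rceil N,u/b)\ge N\bigr).$$
This polynomial has complexity $O(N)$ and is divisible by $u^N$. Chernoff's bound gives $1-e^{-N}\le v_N\le1$ on $I$.

**Step 2: approximating the influence.** Call a function of $(u,\nu)$ *regular* if, for every $K$, it is uniformly within $Ce^{-cK}$ of a polynomial of complexity $O(K)$. Regular functions are bounded. They are closed under sums, products, and integration of $u$ against $\nu$. We claim that $F$ is regular, and that $\sigma$ is regular when $a>1$.

For $b<1$, use $1+u\sum_{k<K}M_1^k$.

For $a>1$, the tree has exactly $k$ nodes with probability at most $\mathbb P(\operatorname{Poi}(ak)\le k)\le(ae^{1-a})^k$. So, up to $Ce^{-cK}$, the extinction probability $1-\rho$ is the total probability of the at most $4^K$ ordered trees with at most $K$ nodes. Each has probability
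$$\int e^{-S}\prod_v\frac{u_v^{d_v}}{d_v!}\prod_{v\ne\rm root}\nu(du_v),\qquad S=\sum_vu_v\le bK,\quad u_{\rm root}=u.$$
Replace $e^{-S}$ by its Taylor polynomial of degree less than $C'K$, for an integer constant $C'$. The total error is at most $(4b)^K(eb/C')^{C'K}$, which is at most $e^{-K}$ for large $C'$. The result has complexity $O(K)$. Thus $\rho$ is regular.

The function $1/u=b^{-1}\sum_j(1-u/b)^j$ is also regular. It remains to treat $1/Z$. Let $a_j=\int(1-u/b)^j\,d\nu$ and $q=1-a/b$. The function
$$\sum_{j\ge0}a_jz^j=\int\frac{\nu(du)}{1-z(1-u/b)}$$
has real part at least $1/2$ on $|z|<1/q$, and it equals $bZ$ at $z=1$. Its reciprocal therefore has Taylor coefficients $e_j$ with $|e_j|\le2q^j$. Since $a_0=1$, each $e_j$ is a signed sum of at most $2^j$ products $a_{j_1}\cdots a_{j_l}$ with $j_1+\dots+j_l=j$. Truncating $1/Z=b\sum_je_j$ at $j=K$ proves the claim.

**Step 3: part (a) for $r=2$.** Multiply the approximant of $F$ by $v_N(u)$, where $K\le N\le CK$ and $N$ is at least every weight that occurs. The error remains at most $Ce^{-cK}$. Each monomial now has $k_0\ge l$, so it equals $\mathbb EX_\tau$ for a tree of height at most 2 with $O(K)$ edges. The corresponding linear combination of the $X_\tau$ has $m_2(g)\le K^{CK}$, by (10).

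**Step 4: part (a) for $b<1$ and $r\ge3$.** Put $m=\max\{3,\lceil K^{1/(r-2)}\rceil\}$ and $N=\lceil K/m\rceil$. Then $K\le mN\le2K$ and $N\le m^{r-3}$. Let $v=\int v_m\,d\nu$, which is a linear combination of the $M_k$ with $m\le k\le Cm$. Define
$$p=\sum_{i=N}^{2N}\binom{2N}iv^i(1-v)^{2N-i}.$$
Since $0\le1-v\le e^{-m}$ and $m\ge3$, we have $0\le1-p\le4^Ne^{-mN}\le e^{-K/2}$. Hence the polynomial
$$1+u\,p\sum_{k\le K/3}M_1^k$$
is within $Ce^{-cK}$ of $F$, and it has complexity $O(K)$. Each nonconstant monomial consists of one factor $u$, between $N$ and $2N$ *large* factors $M_k$ with $m\le k\le Cm$, and at most $K/3$ factors $M_1$.

We realize each such monomial by a tree, where assigning $M_k$ to a node means giving it $k$ children. Give the root one child. Assign $N$ large factors to the first $N$ nodes, in breadth-first order, of the $m$-ary tree starting at that child. These nodes have depth at most $r-2$, since $N\le m^{r-3}$. This creates more than $(m-1)N\ge N+K/3$ leaves, all of depth at most $r-1$. Assign the remaining factors to distinct leaves.

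The resulting tree has height at most $r$, has $O(K)$ edges, and has at most $Cm$ children per node. By (10), the corresponding linear combination satisfies
$$m_2(g)\le m^{CK}\le\exp\Bigl(C'K\bigl(1+\tfrac{\log K}r\bigr)\Bigr).$$

**Step 5: part (b).** As in [2], let $g$ be the minimum of $K$ and the total size of the tree. This is determined by the view when $K\le r$. The size exceeds $k$ with probability at most $\mathbb P(\operatorname{Poi}(bk)\ge k)\le(be^{1-b})^k$. Summing over $k\ge K$ bounds the error.

**Step 6: part (c).** Let $Y_k$ be the size of generation $k$. Given $Y_k=y\ge1$, the variable $Y_{k+1}$ stochastically dominates $\operatorname{Poi}(ay)$, and it vanishes with probability at least $e^{-by}$. As $y\to\infty$,
$$\mathbb E\bigl[y/\max\{\operatorname{Poi}(ay),1\}\bigr]\to1/a<1 .$$
Fix $y_0$ beyond which this expectation is at most $(1+1/a)/2$. Then fix $\varepsilon\in(0,1)$ with $y_0^\varepsilon(1-e^{-by_0})<1$. Use Jensen's inequality for $y\ge y_0$, and the probability of vanishing for $y<y_0$. This gives a constant $q<1$ with
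$$\mathbb E\bigl[Y_{k+1}^{-\varepsilon};\,Y_{k+1}>0\bigm|Y_k=y\bigr]\le q\,y^{-\varepsilon}.$$
Thus $\mathbb P(0<Y_{r-1}<N)\le N^\varepsilon q^{r-1}$. A population of at least $N$ individuals dies out with probability at most $(1-\theta(\delta_a))^N$. Taking $N=\lceil q^{-r/(2\varepsilon)}\rceil$, we obtain
$$|\mathbb P(Y_{r-1}\ge N)-\rho(u,\nu)|\le Ce^{-cr}.\tag{11}$$

Conditionally on $Y_{r-1}\ge N$, the view contains $N$ independent samples from $Q_\nu$, namely the offspring counts of the first $N$ nodes in generation $r-1$. The approximant of $\sigma$ from Step 2 may be taken independent of $u$. Replacing its factors $M_k$ by falling factorials of distinct samples gives an unbiased estimator of that approximant. It uses $O(K)$ samples and has second moment at most $K^{CK}$.

Average this estimator over disjoint groups of samples, and project the average onto $[0,1]$. Call the result $\widehat\sigma$. Its conditional mean absolute error is at most
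$$Ce^{-cK}+\bigl(K^{CK}/N\bigr)^{1/2}.$$
With $K=\lfloor c'r/\log r\rfloor$ and $c'$ small, this is at most $Ce^{-cr/\log r}$. By (11), the statistic $g=\mathbf 1\{Y_{r-1}\ge N\}\,\widehat\sigma$ has the required error. ∎

## E The proof of Theorem 3

Influences are bounded, so only the lower bound needs proof. Given $\gamma=(\gamma_1,\gamma_2)$, the argument of Lemma 1 shows that the views converge to those of the two-type Poisson branching process with mean matrix
$$M=\begin{pmatrix}k+\gamma_1&k\\k&k+\gamma_2\end{pmatrix}.$$
Let $P^{(1)}_\gamma$ and $P_\gamma^{(2)}$ be their laws for the two root types. The limiting influences solve $x=\mathbf 1+Mx$, which gives
$$x_1-x_2=\frac{\gamma_1-\gamma_2}{D(p-\gamma_1)},\qquad D=1-k-\gamma_2\in(k,1),\quad p=1-k-\frac{k^2}D\in(1-2k,1).$$
For $K\ge1$, the $K$-th derivative of this difference in $\gamma_1$ is
$$\frac{K!\,(p-\gamma_2)}{D(p-\gamma_1)^{K+1}}\ge K!\,(1-2k-\bar\gamma).$$

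Let $U$ and $L_j$ refer to $[0,\bar\gamma]$, and let $\varepsilon_K$ be as in Appendix C. Choose one community $H$ uniformly at random, and index it by 1 in the calculation. In each round, independently draw $\gamma_1\sim(1+\varepsilon_KL_K)U$ and $\gamma_2\sim U$. The unperturbed terms cancel by symmetry, so
$$f_1-f_0=\varepsilon_K\iint L_K(\gamma_1)(x_1-x_2)\,dU\,dU\ge c^K$$
by (1), while
$$P_1-P_0=\varepsilon_K\iint L_K(\gamma_1)\bigl(P^{(1)}_\gamma-P^{(2)}_\gamma\bigr)\,dU\,dU .$$

The probability of each tree is entire in $\gamma_1$. Fix $R\ge2$. For complex $|\gamma_1|\le R$, summing one generation at a time gives $\|P_\gamma^{(i)}\|_1\le y_r$, where $y_0=1$ and $y_{j+1}=\exp((R+1)(1+y_j))$. Since $L_K$ annihilates the Taylor polynomials of degree less than $K$, Cauchy's estimate yields $\|P_1-P_0\|_1\le4y_rR^{-K}$.

Take $K=\lceil2\log T/\log R\rceil$. For large $T$, Lemma 2 applies with $\beta=1/2$ and $\vartheta\le1/4$. It gives regret at least $cT^{1-C/\log R}$, where $C$ does not depend on $R$. Since $R$ is arbitrary, the theorem follows. ∎
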